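# Sparsity thresholds for positively weighted treatment effects using high-dimensional instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when some positively weighted average of heterogeneous complier effects can be estimated at the root-$n$ rate if the instrument is learned from $m$ regressors. We assume a binary treatment, monotonicity, bounded outcomes and a strong, well-conditioned, $s$-sparse logistic first stage. Regressions on the controls alone must be known or accurately estimable. When $m$ is a sufficiently large power of $n$, the threshold is $s=n^{3/4+o(1)}$ for bounded regressors with overlap, and $s\asymp n/(\log m\log n)$ for sub-Gaussian regressors. In both cases the usual optimal-instrument estimand requires $s=O(\sqrt n/\log m)$. Below the thresholds we give an asymptotically normal estimator, which for bounded regressors uses an exhaustive search.

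*Keywords:* Heterogeneous treatment effect; High dimensionality; Instrumental variable; Minimax lower bound; Negative weights

## 1. Introduction

Instrumental variable (IV) estimates are usually read as average causal effects. When effects differ across individuals, this reading rests on Imbens and Angrist (1994): under monotonicity, using the true propensity score as the instrument weights complier effects positively. Other instruments can produce negative weights (Heckman and Vytlacil, 2005), and the estimand can then be negative although nobody is harmed. Blandhol et al. (2022) treat the absence of such reversals as a minimal requirement for a causal interpretation.

With many candidate instruments, the propensity score must be learned. If the effect is constant, this costs little. For an $s$-sparse first stage with $m$ regressors, the split-sample estimator of Belloni et al. (2012) needs only $s\log m=o(n)$. Chernozhukov et al. (2015) added high-dimensional controls. Zhong et al. (2021) proposed a double selection IV estimator and stated its root-$n$ normality under $s\log(m\vee n)=o(n)$, naming bounded and sub-Gaussian regressors as the two leading designs. They interpret the constant coefficient as an average treatment effect and estimate it for a binary treatment. Chen et al. (2020) studied general machine-learned instruments, and Evdokimov and Kolesár (2018) studied many-instrument linear IV under heterogeneity.

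The closest work is Yu (2026), who shows that under heterogeneity the error in a learned instrument can enter the usual moment condition, and develops identification and inference for a weighted effect. Standard orthogonal-score arguments for a fixed estimand of this kind ask for a first stage that converges faster than $n^{-1/4}$ (Chernozhukov et al., 2018). In a sparse model this means $s\log m=o(\sqrt n)$. We ask whether any causally interpretable quantity can be estimated at the root-$n$ rate in the wide range between this condition and that of Zhong et al. (2021).

In this paper we show that it can, and that the two leading designs have different limits. The table gives the largest sparsity compatible with the root-$n$ rate. It assumes the conditions of Section 3, $m=n^{b}$ for a fixed $b>2$, and a known law of the instruments given the controls.

| Target | Bounded regressors with overlap | Sub-Gaussian regressors |
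|---|---|---|
| Optimal-instrument estimand | at most of order $\sqrt n/\log m$ | at most of order $\sqrt n/\log m$ |
| Some positively weighted complier effect | $n^{3/4+o(1)}$ | exactly of order $n/(\log m\log n)$ |

Above the thresholds in the second row, no test can reliably tell a treatment that harms nobody from one that helps nobody and has an average effect far more than $n^{-1/2}$ below zero.

Our estimator has three steps. The first selects instruments and controls. The second recalibrates the fit so that large errors are rare. The third discards control values at which the fitted instrument hardly varies and computes an IV ratio. Its negative weight is governed by the probability of a large first-stage error, which can be much smaller than the mean squared error.

Section 2 defines the estimator and Section 3 states the upper and lower bounds. Section 4 describes the design behind the lower bounds, in which Lasso selection alone gives a significant wrong sign. Proofs are in Appendix A. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_P$ for the $L^2$ norm over a new observation, $\mathbb E_n$ for a sample mean, $a^{\pm}$ for positive and negative parts, and $\Lambda(r)=1/(1+e^{-r})$.

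## 2. Methodology

We observe independent copies of $(y,d,\mathbf z)$, where $\mathbf z=(\mathbf w',\mathbf x')'\in\mathbb R^m$ collects instruments $\mathbf w$ and controls $\mathbf x$. The model is

$$y=d\,y(1)+(1-d)\,y(0),\qquad d=1\{u\le \pi(\mathbf z)\}. \tag{2.1}$$

Given $\mathbf x$, the variable $u$ is uniform on $[0,1]$ and $(y(0),y(1),u)$ is independent of $\mathbf w$. This is the latent index form of the Imbens–Angrist assumptions (Vytlacil, 2002). The first stage is

$$\pi=\pi_{\boldsymbol\theta_0},\qquad \pi_{\mathbf b}(\mathbf z)=\Lambda(\mathbf z'\mathbf b). \tag{2.2}$$

Let $\tau(\mathbf x,u)=\mathrm E\{y(1)-y(0)\mid \mathbf x,u\}$. We impose no smoothness or sparsity on $\tau$. A fixed pair $(\mathbf x,u)$ is a complier type if $0<\mathrm P\{\pi(\mathbf z)\ge u\mid\mathbf x\}<1$. The set of positively weighted complier effects is

$$\mathcal H=\{\mathrm E(\omega\tau):\ \omega(\mathbf x,u)\ge0,\ \mathrm E\omega=1,\ \omega=0\text{ off the complier types}\}.$$

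If the effect is a constant $\alpha_0$, then $\mathcal H=\{\alpha_0\}$. If nobody is harmed, then $\mathcal H\subset[0,\infty)$.

For bounded $h(\mathbf z)$ with $\mathrm E(h\mid\mathbf x)=0$, conditional independence gives the familiar representation

$$\mathrm E(hy)=\mathrm E(\omega_h\tau),\qquad \mathrm E(hd)=\mathrm E\omega_h,\qquad \omega_h(\mathbf x,u)=\mathrm E[h\,1\{\pi(\mathbf z)\ge u\}\mid\mathbf x], \tag{2.3}$$

with $u$ held fixed in the last expectation. The weight $\omega_h$ vanishes off the complier types. The optimal instrument $h^*=\pi-\mathrm E(\pi\mid\mathbf x)$ has $\omega_{h^*}\ge0$, so its estimand $\alpha^*=\mathrm E(h^*y)/\mathrm E(h^*d)$ belongs to $\mathcal H$.

Split the sample into two equal folds. For each fold, divide the other fold into three equal parts, one for each step below. The tuning parameters are $\lambda$, $R$ and $t\in(0,1)$, and $K$ is the constant in Section 3.

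**Step 1 (selection).** On the first part, let $\tilde{\boldsymbol\theta}$ minimize $L_n(\mathbf b)+\lambda\|\mathbf b\|_1$, where

$$L_n(\mathbf b)=\mathbb E_n\{\log(1+e^{\mathbf z'\mathbf b})-d\,\mathbf z'\mathbf b\}.$$

For bounded regressors, also impose $\max_i|\mathbf z_i'\mathbf b|\le K$.

**Step 2 (calibration).** For sub-Gaussian regressors, put $f=\pi_{\tilde{\boldsymbol\theta}}$. For bounded regressors, let $N=\lceil24K^2R^2t^{-2}\log n\rceil$. Let $\mathcal N$ consist of all vectors $\tilde{\boldsymbol\theta}+(R/N)\sum_{l=1}^N\mathbf a_l$, where each $\mathbf a_l$ is zero or a signed coordinate vector. Let $\mathcal A$ be the collection of sets $\{\pi_{\mathbf b_1}-\pi_{\mathbf b_2}>3t/4\}$ with $\mathbf b_1,\mathbf b_2\in\mathcal N$. On the second part, let $\hat{\boldsymbol\theta}$ minimize

$$\Gamma(\mathbf b)=\max_{A\in\mathcal A}\Big[\,|\mathbb E_n\{1_A(d-\pi_{\mathbf b})\}|-\tfrac t8\,\mathbb E_n1_A\Big] \tag{2.4}$$

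over $\|\mathbf b-\tilde{\boldsymbol\theta}\|_1\le R$, and put $f=\pi_{\hat{\boldsymbol\theta}}$.

**Step 3 (trimming and estimation).** Holding $f$ fixed, let $g_y,g_d,g_f$ be the conditional means of $y,d,f$ given $\mathbf x$, and let $\rho_f=\mathrm E(|f-g_f|\mid\mathbf x)$. On the third part, form estimates $\hat g_y,\hat g_d,\hat g_f,\hat\rho_f$ bounded by one in absolute value. On the held-out fold, set

$$h=1\{\hat\rho_f>8t\}(f-\hat g_f),\qquad \tilde y=y-\hat g_y,\qquad \tilde d=d-\hat g_d.$$

Pooling both folds, define

$$\hat\alpha=\frac{\mathbb E_n(h\tilde y)}{\mathbb E_n(h\tilde d)},\qquad \hat\sigma^2=\frac{\mathbb E_n\{h^2(\tilde y-\hat\alpha\tilde d)^2\}}{\{\mathbb E_n(h\tilde d)\}^2}. \tag{2.5}$$

For each fold put $h^0=1\{\hat\rho_f>8t\}(f-g_f)$, and let $\bar\omega$ be the average of $\omega_{h^0}^+$ over the two folds. Holding the fitted functions fixed, our target is

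$$\alpha_n=\mathrm E(\bar\omega\tau)/\mathrm E\bar\omega .$$

It belongs to $\mathcal H$ whenever $\mathrm E\bar\omega>0$.

**Remark.** The weights depend on the fitted first stage, so $\alpha_n$ is a data-adaptive parameter in the sense of Hubbard et al. (2016). Step 2 combines the minimum distance idea of Yatracos (1985), calibration on subgroups (Hébert-Johnson et al., 2018) and the sampling argument of Schapire et al. (1998). It is an exhaustive search, and we know no polynomial-time substitute. Dropping groups with a weak first stage was studied for another purpose by Abadie et al. (2024).

## 3. Theoretical properties

Fix $K\ge10$ and put $\delta_n^2=s\log m/n$. We assume $m\ge n$, which can be arranged by appending independent random signs to $\mathbf w$. We use the following conditions.

- **(A)** Model (2.1) holds, $|y(0)|\le1$, $|y(1)|\le1$ and $\mathrm E(h^{*2})\ge K^{-2}$.
- **(B)** Model (2.2) holds with $\|\boldsymbol\theta_0\|_0\le s$ and $\|\boldsymbol\theta_0\|\le K$. The smallest eigenvalue of $\mathrm E(\mathbf z\mathbf z')$ is at least $K^{-2}$.
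- **(C)** $\|\mathbf z\|_\infty\le K$ almost surely and $\mathrm P(|\mathbf z'\boldsymbol\theta_0|>K)\le n^{-2}$.
- **(D)** $\mathrm E\exp\{(\mathbf z'\mathbf v)^2/K^2\}\le2$ for every unit vector $\mathbf v$.

Conditions (C) and (D) are alternatives, describing bounded regressors with overlap and sub-Gaussian regressors. Condition (A) requires strong instruments and joint monotonicity in all of them, which is a substantive restriction (Mogstad et al., 2021).

Limits hold along every sequence of laws satisfying the stated conditions. Positive constants $c,C$ depend only on $K$, and also on $\eta$ in the lower bounds. We take $\lambda=A_1\sqrt{\log m/n}$ and $R=A_2s\lambda$, with sufficiently large fixed $A_1,A_2$ depending on $K$.

**Lemma 3.1** (Negative weights). *Assume (2.1). Let $f(\mathbf z)\in[0,1]$ and $a(\mathbf x)\in\{0,1\}$ be any functions, and let $h=a(f-g_f)$. Then*

$$\mathrm E\,\omega_h^-\le\tfrac54\,\mathrm E\big[a\{(|f-\pi|-\rho_f/4)^+\}^2\big].$$

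Thus a first stage whose error is everywhere below a quarter of the instrument's conditional spread produces no negative weight. With maxima taken over the two folds, define

$$\epsilon_n=\max\mathrm P(|f-\pi|>t\mid f),$$

$$\zeta_n=\max\big\{\|\hat g_f-g_f\|_P(\|\hat g_y-g_y\|_P+\|\hat g_d-g_d\|_P)+\|\hat\rho_f-\rho_f\|_P^2\big\}.$$

The term $\zeta_n$ involves only regressions on the controls. If the law of $\mathbf w$ given $\mathbf x$ is known, as with randomized instruments, we can use $\hat g_f=g_f$, $\hat\rho_f=\rho_f$ and $\hat g_y=\hat g_d=0$. Then $\zeta_n=0$ for any number of controls. If that law is unknown and $\mathbf x$ takes $G$ values, cell averages give $\zeta_n=O_p(G/n)$.

**Lemma 3.2** (Large first-stage errors). *Assume (B). The following bounds hold with probability tending to one.*

*(i) Under (C) and $\delta_n^2\log^3n\to0$, we have $\epsilon_n\le Ct^{-4}(\delta_n^4\log n+\log m/n)$.*

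*(ii) Under (D) and $\delta_n\le c$, we have $\epsilon_n\le2\exp(-ct^2/\delta_n^2)$.*

Markov's inequality and the usual Lasso rate would give only $\delta_n^2/t^2$. The next theorem applies to any first-stage learner.

**Theorem 3.1.** *Assume (A), and let $f$ be any $[0,1]$-valued fit trained outside the fold on which it is used.*

*(i) If $t\le(10K)^{-2}$ and $\epsilon_n+\zeta_n=o_p(1)$, then $\mathrm P(\alpha_n\in\mathcal H)\to1$ and*

$$\hat\alpha-\alpha_n=O_p(n^{-1/2}+\epsilon_n+\zeta_n).$$

*(ii) Suppose that $t\to0$, $\epsilon_n+\zeta_n=o_p(n^{-1/2})$ and $\|\hat g_f-g_f\|_P=o_p(1)$. Suppose also that $\|\hat g_y-\bar g_y\|_P+\|\hat g_d-\bar g_d\|_P=o_p(1)$ for nonrandom functions $\bar g_y,\bar g_d$ of $\mathbf x$ bounded by one. Put*

$$\varepsilon=y-\bar g_y-\alpha^*(d-\bar g_d),\qquad \sigma_n^2=\mathrm E(h^{*2}\varepsilon^2)/\{\mathrm E(h^{*2})\}^2.$$

*If $\liminf\sigma_n>0$, then $\alpha_n-\alpha^*=o_p(1)$, $\hat\sigma/\sigma_n\to1$ in probability, and*

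$$\sqrt n(\hat\alpha-\alpha_n)/\hat\sigma\to N(0,1)\quad\text{in distribution}.$$

Under (ii), the Wald interval covers a member of $\mathcal H$ with at least its nominal asymptotic probability. With a constant effect, homoskedastic errors and $(\bar g_y,\bar g_d)=(g_y,g_d)$, the variance $\sigma_n^2$ is the optimal-instrument variance $\mathrm E(\varepsilon^2)/\mathrm E(h^{*2})$.

**Theorem 3.2.** *Assume (A), (B) and $\zeta_n=o_p(1)$, and first take $t=(10K)^{-2}$.*

*(i) Under (C), $\log m=o(\sqrt n)$ and $\delta_n^2\log^3n\to0$,*

$$\hat\alpha-\alpha_n=O_p\{n^{-1/2}+\zeta_n+(s\log m/n)^2\log n\}.$$

*If also $s\log m=o(n^{3/4}/\sqrt{\log n})$, one can instead choose $t\to0$ so that $\epsilon_n=o_p(n^{-1/2})$.*

*(ii) Under (D) and $\delta_n\le c$,*

$$\hat\alpha-\alpha_n=O_p\big[n^{-1/2}+\zeta_n+\exp\{-cn/(s\log m)\}\big].$$

*If also $s\log m\log n=o(n)$, one can instead choose $t\to0$ so that $\epsilon_n=o_p(n^{-1/2})$.*

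For the converse, call an error $r_n$ *unavoidable* for a target over a class of laws if the following holds for all large $n$. Every estimator lies at distance at least $r_n$ from the target with probability at least $1/3$ under some law in the class.

**Theorem 3.3.** *Fix $0<\eta<1/4$. The following statements hold even with no controls and a known law of $\mathbf z$.*

*(i) If $s\ge n^{3/4+\eta}$ and $m\ge n^{1+\eta}$, the error $cn^{-1/2+\eta/5}$ is unavoidable for $\mathcal H$ under (A), (B) and (C).*

*(ii) If $s\ge\sqrt n$, $m\ge s^{2+\eta}$ and $\delta_n\le1$, the error $c\exp\{-Cn/(s\log m)\}$ is unavoidable for $\mathcal H$ under (A), (B) and (D).*

*(iii) If $s\ge2$, $m\ge s^{2+\eta}$ and $\delta_n^2\log n\le1$, the error $cs\log m/n$ is unavoidable for $\alpha^*$ under (A)–(D) together.*

*(iv) For any sequence $\epsilon\in(0,1/40]$ there are a design and a known function $f$ such that the error $c\epsilon$ is unavoidable for $\mathcal H$ under (A) and $\|f-\pi\|_P^2\le\epsilon$.*

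Parts (i) and (ii) match the thresholds of Theorem 3.2, in the exponent and up to a constant factor respectively. Part (iii) shows that going beyond $s\asymp\sqrt n/\log m$ requires giving up the estimand $\alpha^*$. Part (iv) is a structure-agnostic bound in the sense of Balakrishnan et al. (2023): if only the $L^2$ error of the first stage is known, the $n^{-1/4}$ rate is necessary even for $\mathcal H$. We do not determine the exact rate under (C) above $n^{3/4}$, and we make no optimality claim for $\zeta_n$.

## 4. The sign of the treatment effect in an encouragement design

Let $w_0$ be a fair binary encouragement, with no controls. If $w_0=1$, the first-stage index is $1$ and the propensity is $\pi_1=\Lambda(1)\approx0.731$. If $w_0=0$, the index is a function $r$ of further instruments that are independent of $w_0$. Outcomes are $y(j)=1\{u'\le\nu_j(u)\}$, where $u'$ is an independent uniform variable.

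Take $\nu_0=1/2$ and $\nu_1=1/2+\tau$ with $0\le\tau\le1/20$, so that nobody is harmed. Put $T(u)=\int_0^u\tau$. At index $r$, the probabilities of $(d,y)=(1,1),(1,0),(0,1),(0,0)$ are

$$Q(r)=\Big(\tfrac{\Lambda}2+T(\Lambda),\ \tfrac{\Lambda}2-T(\Lambda),\ \tfrac{1-\Lambda}2,\ \tfrac{1-\Lambda}2\Big),\qquad\Lambda=\Lambda(r). \tag{4.1}$$

Let $\pi_0=\mathrm E\Lambda(r)$ and $\bar T=\mathrm ET\{\Lambda(r)\}$, and suppose that $\pi_1-\pi_0\ge1/5$. Then $\mathrm{Var}(\pi)\ge1/100$, so (A) holds. The Wald estimand based on $w_0$ is

$$\alpha_W=\{T(\pi_1)-\bar T\}/(\pi_1-\pi_0).$$

This model has a *twin* with propensities $\pi_0,\pi_1$ and outcome functions

$$\nu_1(u)=\tfrac12+(\bar T/\pi_0)1\{u\le\pi_0\}+\alpha_W1\{u>\pi_0\},\qquad \nu_0=\nu_1-\alpha_W. \tag{4.2}$$

These lie in $[1/4,4/5]$, because $0\le\bar T/\pi_0\le1/20$ and $|\alpha_W|\le1/4$. Integrating them over $u$ shows that $(d,y)$ has law $\mathrm EQ(r)$ when $w_0=0$ and $Q(1)$ when $w_0=1$. The two models therefore give the same law of $(y,d,w_0)$, but the twin has $\mathcal H=\{\alpha_W\}$.

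Fix a nonzero infinitely differentiable $\tau_+$ with values in $[0,1/20]$ and support in $[\Lambda(2),\Lambda(3)]$. With $\tau=\tau_+$,

$$\alpha_W\le-T(1)\,\mathrm P(r\ge3). \tag{4.3}$$

So rare large values of the index make the Wald estimand negative, and in the twin nobody is helped.

A factorial design produces such values from bounded regressors. Let the cell $k$ be uniform on a cube $\{-1,1\}^{\log_2M}$. Let $\chi_0=1,\chi_1,\ldots,\chi_{M-1}$ be all products of its coordinates, and put

$$\mathbf z=\big(w_0,\ (1-w_0)\chi_0(k),\ldots,(1-w_0)\chi_{M-1}(k)\big)', \tag{4.4}$$

padded to dimension $m$ with independent signs. Then $\mathrm E(\mathbf z\mathbf z')$ is diagonal with entries $1/2$ or $1$.

**Proposition 4.1.** *In (4.4), take $m=n$, $1/\lambda\le M<2/\lambda$ and $\tau=\tau_+$. Let $r=4$ in one cell and $r=0$ elsewhere. For large $n$, Conditions (A)–(C) hold with $s\asymp\sqrt{n/\log n}$, and nobody is harmed. The IV estimator $\tilde\alpha$ that uses an intercept and the Step 1 fit as instruments satisfies $\sqrt n\,\tilde\alpha\to-\infty$ in probability.*

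Theorem 3.2(i) covers this example, so calibration removes a failure that selection leaves in place.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

Condition on a value of $\mathbf x$ with $a=1$. Put $e=f-\pi$ and $b=\rho_f/4$, so that $\mathrm Eh=0$ and $\mathrm Eh^+=2b$. After the shift $v=u-g_f$, the weight is $\omega(v)=\mathrm E[h1\{h-e\ge v\}]$. We bound the integral of $\omega^-$ over the whole line.

For $v>b$, use $\omega^-(v)\le\mathrm E[h^-1\{h-e\ge v\}]$ to get

$$\int_b^\infty\omega^-\le\mathrm E\{h^-(-e-b-h^-)^+\}\le\tfrac14\mathrm E\{(-e-b)^+\}^2.$$

For $v<-b$, write $\omega(v)=-\mathrm E[h1\{h-e<v\}]$. The same argument gives the bound $\frac14\mathrm E\{(e-b)^+\}^2$. These two ranges contribute at most $\frac14\mathrm E\{(|e|-b)^+\}^2$ in total.

Checking the two signs of $h$ shows that $h^+-h1\{h-e\ge v\}\le|e|+|v|$. Hence $\omega(v)\ge2b-\mathrm E|e|-|v|$, and Jensen's inequality gives

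$$\int_{-b}^b\omega^-\le\{(\mathrm E|e|-b)^+\}^2\le\mathrm E\{(|e|-b)^+\}^2.$$

Add the bounds and average over $\mathbf x$. ∎

### A.2. Proof of Lemma 3.2

*The Lasso.* We first show that, with probability tending to one,

$$\|\tilde{\boldsymbol\theta}-\boldsymbol\theta_0\|\le C\delta_n,\qquad\|\tilde{\boldsymbol\theta}-\boldsymbol\theta_0\|_1\le R. \tag{A.1}$$

The argument follows Negahban et al. (2012). The coordinates of $\mathbf z(d-\pi)$ are centered and sub-Gaussian, so $\|\nabla L_n(\boldsymbol\theta_0)\|_\infty\le\lambda/2$ with probability tending to one. Under (C), $\boldsymbol\theta_0$ is feasible with probability at least $1-1/n$.

Let $S_0$ be the support of $\boldsymbol\theta_0$. Let $\boldsymbol\Delta$ be $\tilde{\boldsymbol\theta}-\boldsymbol\theta_0$, shrunk to norm one if its norm is larger. By convexity, the penalized objective at $\boldsymbol\theta_0+\boldsymbol\Delta$ is no larger than at $\boldsymbol\theta_0$. Therefore

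$$0\le D:=L_n(\boldsymbol\theta_0+\boldsymbol\Delta)-L_n(\boldsymbol\theta_0)-\nabla L_n(\boldsymbol\theta_0)'\boldsymbol\Delta\le\tfrac\lambda2(3\|\boldsymbol\Delta_{S_0}\|_1-\|\boldsymbol\Delta_{S_0^c}\|_1).$$

This gives $\|\boldsymbol\Delta\|_1\le4\sqrt s\|\boldsymbol\Delta\|$ and $D\le\frac32\lambda\sqrt s\|\boldsymbol\Delta\|$. Since $\delta_n$ is small, (A.1) follows once $D\ge c\|\boldsymbol\Delta\|^2$.

Under (C), feasibility gives $D\ge\frac12\Lambda'(K)\mathbb E_n(\mathbf z'\boldsymbol\Delta)^2$. We use the theorem of Rudelson and Zhou (2013) for bounded rows, in the following form. Suppose that $\|\mathbf z\|_\infty\le K$, $\mathrm E(\mathbf z\mathbf z')\succeq K^{-2}I$, $m\ge n$ and $s\log m\log^3n=o(n)$. Then, with probability tending to one, $\mathbb E_n(\mathbf z'\mathbf v)^2\ge c\|\mathbf v\|^2$ for all $\mathbf v$ such that $\|\mathbf v_{S^c}\|_1\le3\|\mathbf v_S\|_1$ for some $|S|\le s$. This gives the required bound.

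Under (D), for a constant $B$ put

$$\psi_{\mathbf v}=\min\{|\mathbf z'\mathbf v|,(2B-|\mathbf z'\mathbf v|)^+\}\,1\{|\mathbf z'\boldsymbol\theta_0|\le B\}.$$

For unit $\mathbf v$, the second and fourth moment bounds imply $\mathrm E|\mathbf z'\mathbf v|\ge c$. Hence $\mathrm E\psi_{\mathbf v}\ge c/2$ for large $B$. By symmetrization and contraction, the supremum of $|(\mathbb E_n-\mathrm E)\psi_{\mathbf v}|$ over $\|\mathbf v\|_1\le4\sqrt s$ has mean at most $C\delta_n$. By bounded differences it exceeds its mean by $o_p(1)$. Taking $\mathbf v=\boldsymbol\Delta/\|\boldsymbol\Delta\|$ gives

$$D\ge\tfrac12\Lambda'(3B)\|\boldsymbol\Delta\|^2(\mathbb E_n\psi_{\mathbf v})^2\ge c\|\boldsymbol\Delta\|^2.$$

This proves (A.1). Part (ii) follows from (D) and $|f-\pi|\le|\mathbf z'(\tilde{\boldsymbol\theta}-\boldsymbol\theta_0)|/4$.

*Calibration.* Assume (C) and condition on a pilot satisfying (A.1). Let $n'=n/6$ and $H=2N\log(2m+1)$, so that $|\mathcal A|\le e^H$. Apply Hoeffding's inequality given the regressors, and the multiplicative Chernoff bound. With probability at least $1-3e^{-H}$, every $A\in\mathcal A$ satisfies

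$$|\mathbb E_n\{1_A(d-\pi)\}|\le(H\,\mathbb E_n1_A/n')^{1/2},\qquad \mathrm P(A)\le\max(2\mathbb E_n1_A,\,16H/n').$$

The first bound gives $\Gamma(\hat{\boldsymbol\theta})\le\Gamma(\boldsymbol\theta_0)\le2H/(n't)$. Thus

$$|\mathbb E_n\{1_A(\pi-f)\}|\le\tfrac t4\mathbb E_n1_A+4H/(n't)\qquad(A\in\mathcal A). \tag{A.2}$$

If $\|\mathbf b-\tilde{\boldsymbol\theta}\|_1\le R$, draw the $\mathbf a_l$ independently with mean $(\mathbf b-\tilde{\boldsymbol\theta})/R$. This gives a random $\mathbf b^\circ\in\mathcal N$. For each $\mathbf z$ with $\|\mathbf z\|_\infty\le K$, Hoeffding's inequality yields

$$\mathrm P\{|\pi_{\mathbf b^\circ}(\mathbf z)-\pi_{\mathbf b}(\mathbf z)|>t/8\}\le2\exp\{-Nt^2/(8K^2R^2)\}\le2n^{-3}.$$

Apply this to $\boldsymbol\theta_0$ and $\hat{\boldsymbol\theta}$. By Markov's inequality, some pair in $\mathcal N$ approximates $\pi$ and $f$ within $t/8$ outside a set that has probability at most $1/n$ and contains no sample point. Outside that set, the corresponding $A\in\mathcal A$ satisfies

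$$\{\pi-f>t\}\subset A\subset\{\pi-f>t/2\}.$$

The second inclusion and (A.2) give $\mathbb E_n1_A\le16H/(n't^2)$. The first then gives $\mathrm P(\pi-f>t)\le32H/(n't^2)+1/n$. The other tail is symmetric. Finally, $H/n\le C(\delta_n^4t^{-2}\log n+\log m/n)$, which proves (i). ∎

### A.3. Proofs of Theorems 3.1 and 3.2

Fix a fold and condition on its training data. Put $a=1\{\hat\rho_f>8t\}$ and $e=f-\pi$. If $\rho_f\ge4t$, then $\{(|e|-\rho_f/4)^+\}^2\le1\{|e|>t\}$. If $a=1$ and $\rho_f<4t$, then $e^2\le1\{|e|>t\}+(\hat\rho_f-\rho_f)^2$. Lemma 3.1 therefore gives $\mathrm E\omega_{h^0}^-\le\frac54(\epsilon_n+\zeta_n)$.

Since $\mathrm E(h^0\mid\mathbf x)=0$,

$$\mathrm E(h\tilde y)=\mathrm E(h^0y)+\mathrm E\{a(g_f-\hat g_f)(g_y-\hat g_y)\},$$

and likewise for $d$. Let $G_y,G_d$ be the pooled means of $h\tilde y,h\tilde d$, centered within each fold at their conditional expectations. Both are $O_p(n^{-1/2})$ by Chebyshev's inequality. By (2.3) and $|\tau|\le2$,

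$$\mathbb E_n(h\tilde y)=\mathrm E(\bar\omega\tau)+G_y+O(\epsilon_n+\zeta_n),\qquad \mathbb E_n(h\tilde d)=\mathrm E\bar\omega+G_d+O(\epsilon_n+\zeta_n). \tag{A.3}$$

Also, because $|f-g_f|\le1$,

$$\|h^0-h^*\|_P\le\|e\|_P+[\mathrm E\{(1-a)\rho_f\}]^{1/2}\le(t^2+\epsilon_n)^{1/2}+(8t+\zeta_n^{1/2})^{1/2}\le4\sqrt t+o_p(1).$$

Hence $\mathrm E\omega_{h^0}=\mathrm E(h^0h^*)\ge1/(2K^2)$ with probability tending to one, and the same bound holds for $\mathrm E\bar\omega$. Since $|\alpha_n|\le2$, (A.3) proves Theorem 3.1(i).

Under (ii), both $\|h^0-h^*\|_P$ and $\|h-h^*\|_P$ are $o_p(1)$. It follows that $\alpha_n-\alpha^*=o_p(1)$ and $\mathbb E_n(h\tilde d)=\mathrm E(h^{*2})+o_p(1)$. Conditional Chebyshev bounds in each fold, together with $\mathrm E(h^*\varepsilon)=0$, give

$$G_y-\alpha_nG_d=\mathbb E_n(h^*\varepsilon)+o_p(n^{-1/2}).$$

By (A.3), $\sqrt n(\hat\alpha-\alpha_n)=\sqrt n\,\mathbb E_n(h^*\varepsilon)/\mathrm E(h^{*2})+o_p(1)$. The summands are bounded and their variance is bounded below, so Lindeberg's theorem applies. The same $L^2$ convergence and boundedness give consistency of $\hat\sigma$. This proves Theorem 3.1(ii).

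The rates in Theorem 3.2 follow from Lemma 3.2. For its final assertions, take $t=\{\sqrt n(\delta_n^4\log n+\log m/n)\}^{1/8}$ in (i), and $t=(\delta_n^2\log n)^{1/4}$ in (ii). ∎

### A.4. Proof of Theorem 3.3

Each part constructs two priors that give the class probability $1-o(1)$, and whose induced laws of the sample are $o(1)$ apart in total variation. If their targets are separated by a gap, half that gap is unavoidable, since a better estimator would distinguish the priors. Put $\kappa=\eta/5$.

**Part (i).** We use design (4.4) and $\tau=\tau_+$. A sparse coefficient vector will imitate a dense one by matching moments, a device related to Lepski et al. (1999). The dense vector marks random cells that are hard to detect, as in Robins et al. (2009). Set

$$n^{1+3\kappa}\le M<2n^{1+3\kappa},\qquad\epsilon=n^{-1/2+\kappa},\qquad a=n^{-1/2-\kappa},\qquad q=n^{-1/4+\kappa},$$

and fix an even integer $J\ge2/\kappa$.

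*1. The first prior.* Let $\beta_k$ be independent Bernoulli$(\epsilon)$ variables, one for each cell. Put $\mu_j=(4/M)\sum_k\beta_k\chi_j(k)$, so that $\sum_j\mu_j\chi_j(k)=4\beta_k$. By Bernstein's inequality, with probability $1-o(1)$,

$$\mu_0\le8\epsilon,\qquad\max_{j\ge1}|\mu_j|\le C(\epsilon\log n/M)^{1/2}=o(aq). \tag{A.4}$$

We condition on this event.

Let $V^0$ put mass $q$ at each of $\pm1,\ldots,\pm J/2$ and the remaining mass at zero. Let $\phi_i$ be the Lagrange polynomials for these $J+1$ nodes. Given $\boldsymbol\beta$, draw independent variables $V_j$, $1\le j<M$, with

$$\mathrm P(V_j=i)=\mathrm E\,\phi_i(V^0+\mu_j/a).$$

These numbers sum to one. By (A.4) they equal $\mathrm P(V^0=i)+o(q)$, so they are nonnegative. Since interpolation is exact for polynomials of degree at most $J$, the first $J$ moments of $V_j$ equal those of $V^0+\mu_j/a$.

Put $v_0=\mu_0$ and $v_j=aV_j$, and use the index $\sum_jv_j\chi_j(k)$ when $w_0=0$. With probability $1-o(1)$, the number of nonzero coefficients is $O(qM)=O(n^{3/4+4\kappa})=o(s)$, and hence $\|\mathbf v\|=o(1)$. Given $\boldsymbol\beta$, the index in cell $k$ has mean $4\beta_k$ and variance $O(qMa^2)=O(n^{-1/4+2\kappa})$. Bernstein's inequality puts it within $1/\log n$ of $4\beta_k$ in all cells simultaneously. Thus (A)–(C) hold with probability $1-o(1)$, and $\mathcal H\subset[0,\infty)$.

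*2. Replacing the coefficients.* Let $v_0^0=0$, and let $v_j^0$, $j\ge1$, be independent copies of $aV^0$, independent of $\boldsymbol\beta$. We show that replacing $\mathbf v$ by $\mathbf v^0+\boldsymbol\mu$ changes the law of the sample by $o(1)$.

By (4.1), each component of $Q$ satisfies $|Q_o^{(l)}|\le C_lQ_o$ on the whole line, and $\sum_oQ_o^{(l)}=0$ for $l\ge1$. Let $\ell(\mathbf v)$ be the probability mass function of all treatments and outcomes given the regressors. Expand $\ell^{-1}\partial^l\ell/\partial v_j^l$ by Leibniz's rule, and group the terms by the set of observations that are differentiated. There are at most $(n+1)^l$ groups, each bounded by a constant depending on $l$. Distinct groups are orthogonal under $\ell$, because observations are independent and each differentiated factor has mean zero. Therefore

$$\|\partial^l\ell/\partial v_j^l\|_1\le C_ln^{l/2}\quad\text{for every }\mathbf v.$$

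Given $\boldsymbol\beta$, replace one coordinate at a time and expand $\ell$ in that coordinate about zero to order $J$. The expectations of the Taylor polynomials agree. Both versions of the coordinate are bounded by $Ja$, so the total change is at most $C_JM(\sqrt n\,a)^{J+1}=o(1)$.

After this replacement the index is $r_k+4\beta_k$, where $r_k=\sum_jv_j^0\chi_j(k)$. We now remove the conditioning on (A.4), at a further cost of $o(1)$.

*3. Averaging over the marked cells.* Condition on $\mathbf v^0$ and the regressors, and put

$$\bar Q(r)=(1-\epsilon)Q(r)+\epsilon Q(r+4).$$

Compare the present law with the one in which observations with $w_0=0$ are independent with laws $\bar Q(r_k)$. Cells are independent under both. For a cell containing $n_k$ such observations, the chi-squared divergence is

$$\mathrm E\{1+(\beta-\epsilon)(\beta'-\epsilon)I_k\}^{n_k}-1\le\epsilon^2(1+I_k)^{n_k}1\{n_k\ge2\}.$$

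Here $\beta,\beta'$ are independent Bernoulli$(\epsilon)$ variables and $I_k=\sum_o\{Q_o(r_k+4)-Q_o(r_k)\}^2/\bar Q_o(r_k)$. The inequality follows from the binomial theorem, because the linear term vanishes and $|\mathrm E(\beta-\epsilon)^l|\le\epsilon$ for $l\ge2$.

We have $I_k\le C$, since $Q_o$ has a bounded logarithmic derivative. Also $\mathrm P(n_k=l)\le(n/M)^l/l!$. The expected Kullback–Leibler divergence, summed over cells, is thus at most $C\epsilon^2n^2/M\le Cn^{-\kappa}$.

*4. The second prior.* Take the outcome functions (4.2) of the twin for $r=4\beta$, with $\beta$ Bernoulli$(\epsilon)$. Then $\pi_0$, $\nu_0$ and $\nu_1$ all equal $1/2+O(\epsilon)$, and $\alpha_W\le-T(1)\epsilon$ by (4.3). Give this model the index $\Lambda^{-1}(\pi_0)+r_k$ when $w_0=0$. As in the first step, with probability $1-o(1)$ it satisfies (A)–(C) and $\max_k|r_k|\le1$. Its effect $\tau$ is constant, so $\mathcal H=\{\alpha_W\}$.

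Let $Q^0(r)$ be its law of $(d,y)$ at index $\Lambda^{-1}(\pi_0)+r$. By construction $Q^0(0)=\bar Q(0)$. Both functions are Lipschitz, and almost everywhere on $[-1,1]$ both derivatives equal

$$\tfrac12\Lambda'(r)(1,1,-1,-1)+O(\epsilon).$$

Hence $\|Q^0(r)-\bar Q(r)\|\le C\epsilon|r|$ there, and all components are bounded away from zero. The laws agree when $w_0=1$. Given $\mathbf v^0$, the Kullback–Leibler divergence between the two samples is therefore at most $Cn\epsilon^2\|\mathbf v^0\|^2$. The expectation of this bound is $O(n^{-1/4+4\kappa})=o(1)$.

The two priors are thus indistinguishable, and their targets are at least $T(1)\epsilon$ apart. This proves (i).

**Parts (ii) and (iii).** We use a random support prior, as in Cai and Guo (2017). Let $\boldsymbol\xi$ consist of $m-2$ independent signs, and let

$$\mathbf z=(w_0,\ 1-w_0,\ (1-w_0)\boldsymbol\xi')'.$$

This design satisfies (D) and $\mathrm E(\mathbf z\mathbf z')=I/2$. Draw a uniform set $S$ of $s-1$ coordinates of $\boldsymbol\xi$. Put $a^2=\kappa\log m/n$, $r_S=a\sum_{j\in S}\xi_j$ and $\Delta^2=(s-1)a^2$, so that $\Delta^2\asymp\delta_n^2$ and $\Delta^2\le1/20$. By symmetry $\pi_0=1/2$. The second prior is the single twin (4.2), in which $\boldsymbol\xi$ is irrelevant. Both priors satisfy (A) and (B).

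Let $L_S$ be the likelihood ratio of one observation with respect to the twin. Then

$$\mathrm E(L_SL_{S'})=1+\tfrac12\sum_o\frac{\mathrm{Cov}\{Q_o(r_S),Q_o(r_{S'})\}}{\mathrm EQ_o(r_S)}.$$

Given the signs in $S\cap S'$, the two factors in each covariance are independent and have the same conditional mean. That mean is a $1/4$-Lipschitz function of $a\sum_{j\in S\cap S'}\xi_j$. So each covariance lies between $0$ and $a^2|S\cap S'|/16$, while each denominator is at least $1/5$. Hence $1\le\mathrm E(L_SL_{S'})\le1+a^2|S\cap S'|$.

Hoeffding's comparison of sampling with and without replacement now bounds one plus the chi-squared divergence of the sample by

$$\mathrm E\,m^{\kappa|S\cap S'|}\le\exp\{s^2m^\kappa/(m-2)\}\to1.$$

For (ii), take $\tau=\tau_+$. A sum of $N$ independent signs exceeds $x\sqrt N$ with probability at least $e^{-Cx^2}$ for $1\le x\le\sqrt N/4$, by Stirling's formula. Since $a(s-1)\to\infty$, this applies with $N=s-1$ and $x=3/\Delta$. By (4.3), $\alpha_W\le-ce^{-C/\delta_n^2}$, whereas the first prior has $\mathcal H\subset[0,\infty)$.

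For (iii), take $\tau(u)=u/20$. Hoeffding's inequality and $\delta_n^2\log n\le1$ give (C). Let $V=\mathrm{Var}\,\Lambda(r_S)$. The Paley–Zygmund inequality and the Lipschitz bound give $c\Delta^2\le V\le\Delta^2/16$.

Under the first prior, $\mathrm E(y\mid\mathbf z)=1/2+\pi^2/40$. By symmetry, the slope of $y$ on $\pi$ within the arm $w_0=0$ is $1/40$. The slope between the arms is

$$\alpha_W=\tfrac1{40}\{\pi_1+\tfrac12-V/(\pi_1-\tfrac12)\}\ge1.2/40.$$

The estimand $\alpha^*$ averages these two slopes with weights proportional to $V/2$ and $(\pi_1-1/2)^2/4$. Hence $\alpha^*\le\alpha_W-c\delta_n^2$, whereas the twin has $\alpha^*=\alpha_W$.

**Part (iv).** Use $M=\lceil n^3/\epsilon\rceil$ equally likely cells, the index $4\beta_k$ with independent Bernoulli$(\epsilon)$ marks, $\tau=\tau_+$ and $f=\Lambda(w_0)$. With probability $1-o(1)$, at most a fraction $2\epsilon$ of the cells is marked. Then (A) holds and $\|f-\pi\|_P^2\le\epsilon$. The twin for $r=4\beta$ satisfies these conditions too.

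Unless a cell is sampled twice, which has probability at most $n^2/M$, the mixture and the twin give the same law of the sample. By (4.3) their targets are at least $T(1)\epsilon$ apart. ∎

### A.5. Proof of Proposition 4.1

Each of the $M$ factorial coefficients has absolute value $4/M$, and the index lies in $[0,4]$. This verifies the conditions with $s=M+1$.

Solve Step 1 using only the regressors $w_0$ and $1-w_0$. The fitted probabilities converge to $\pi_1$ and $1/2$, so the constraint is inactive with probability tending to one. For every other regressor $z_j$,

$$\mathrm E(z_jw_0)=\mathrm E\{z_j(1-w_0)\}=0,\qquad|\mathrm E(z_jd)|\le1/(4M)\le\lambda/4.$$

For large $A_1$, Hoeffding's inequality puts all the corresponding sample means within $\lambda/8$ of these values, with probability tending to one. The score of each omitted regressor is then at most $5\lambda/8$ in absolute value. By the strict optimality conditions, the full Lasso has the same fit.

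That fit is a nonconstant function of $w_0$ alone, so $\tilde\alpha$ is the Wald estimator and equals $\alpha_W+O_p(n^{-1/2})$. By (4.3), $\alpha_W\le-T(1)/M\le-c\sqrt{\log n/n}$. ∎
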